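# Lower Bounds on the Memory of One-Pass Decision Rules for Joint Detection and Source Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far Merhav's asymptotically optimal rules for joint detection and lossless source coding can be simplified without loss in their exponents. The sources are memoryless, with positive probabilities on $K$ letters. The detector is a one-pass, time-varying, possibly randomized finite-state machine, and the data length is $n$.

For known sources, order $n$ states are necessary if both error probabilities are to decay exponentially. When the desired source is unknown, order $n^2$ states are necessary, although each of the two tests that make up the rule can be run with about $n$. This is proved for $K\ge3$, for almost all parameters at which the boundaries of the two tests meet inside the simplex, and for all sufficiently high exponential moments of the code length. When both sources are unknown and training sequences of linear length precede the data, order $n^{K-1}$ states are necessary, provided that the two rate budgets are non-trivial and the one for false alarms is the smaller. Each of the three bounds is achieved up to a factor that grows arbitrarily slowly.

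## 1 Introduction

A likelihood ratio test between two memoryless sources can be carried out as the data arrive. It needs one running sum, whose range grows linearly with the number $n$ of observations. We think of such a sum as one *counter*, and of a memory of about $n^r$ states as $r$ counters.

Merhav [1] considered a detector that is followed by a lossless encoder, where only accepted data are compressed. He derived rules that optimally trade off the false alarm (FA) probability, the misdetection (MD) probability and an exponential moment of the code length. Ease of implementation is one of the stated merits of his approach. For known sources, his rule is equivalent to the conjunction of two linear tests. His universal rules, like those of Hoeffding [2] and Gutman [3], are computed from entire empirical distributions, each of which occupies $K-1$ counters for an alphabet of size $K$. Since the exponents of these rules are optimal, it is natural to ask how much of this memory can be dispensed with.

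Testing with finite memory goes back to Cover [4] and to Hellman and Cover [5]; see [6] for a survey. Two later results are closest to ours. Tay, Tsitsiklis and Win [7] showed that in a tandem of sensors passing one-bit messages, the Bayesian error probability cannot decay exponentially. Wang [8] proved that a deterministic machine which estimates all $K$ letter counts of every input, each to within $n/(3(K-1))$, needs order $n^{K-1}$ states. As noted in [8], the labeling of states used there does not apply to randomized or average-case problems. Our detector may be randomized, may err, and outputs a single bit.

In this paper, we obtain the following results.

1. For known sources, one counter attains the best FA exponent and the best compression exponent simultaneously, for any given positive MD exponent. With $o(n)$ states, the two error exponents cannot both be positive.
2. When the desired source is unknown, two counters suffice for every alphabet. For $K\ge3$ they are also necessary, for almost all parameters at which the boundaries of the divergence test and the entropy test meet inside the simplex, provided that the order $\theta$ of the exponential moment is large enough. If the code length is taken to be $n$ times the empirical entropy, as in [1, Sect. 7], the lower bound holds for all $\theta\ge1$.
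3. When both sources are unknown and training sequences of linear length are read before the data, $K-1$ counters suffice. They are necessary if the rate budgets $R_0$ for unwanted data and $R_1$ for desired data satisfy $0<R_0<R_1<\ln K$.

The second result is the main one, because it is caused by the joint nature of the problem. Detection alone needs one counter, and so does control of the code length. The two tasks can share a counter when the desired source is known. Under the stated conditions, they cannot share it even when that source is known to be one of two suitably chosen sources.

The paper is organized as follows. Section 2 contains the notation and the three problems. In Section 3, we develop a general lower bound on the number of states. Sections 4, 5 and 6 treat the three problems in turn, and Section 7 lists what remains open.

## 2 Notation Conventions and Problem Formulation

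The alphabet $\mathcal X$ has $K\ge2$ letters, and logarithms are natural. A *source* is memoryless, with strictly positive letter probabilities. Entropy, divergence and expectation are denoted by $H(q)$, $D(q\|P)$ and $\mathbf E_q$, and $\hat P_{\mathbf x}$ is the empirical distribution of $\mathbf x$. We write $a_n\,\dot\le\,b_n$ if $\limsup_n\frac1n\ln(a_n/b_n)\le0$. Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-one vector, and $\mathbf e_i$ is the $i$-th unit vector.

For a positive function $\mu$ on $\mathcal X$, not necessarily normalized, let
$$\mu(\mathbf x)=\prod_t\mu(x_t),\qquad |\mu|=\sum_x\mu(x),\qquad F_\mu(q)=\sum_xq(x)\ln\frac{\mu(x)}{q(x)}.$$
By the method of types [10], a type class $\mathcal T$ of length $B$ and type $q$ satisfies
$$(B+1)^{-K}e^{BF_\mu(q)}\le\mu(\mathcal T)\le e^{BF_\mu(q)}.\tag{1}$$

A *detector with $S$ states* starts from a fixed state $Z_0$. On reading $x_t$, it draws $Z_t\in\{1,\dots,S\}$ from a kernel $W_t(\cdot|Z_{t-1},x_t)$. It accepts or rejects according to its last state. The kernels may depend on $t$ and $n$, so the clock is not counted as memory. Let $\omega(\mathbf x)$ be the probability of accepting $\mathbf x$, and put
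$$\mu[t,z]=\sum_{\mathbf x\in\mathcal X^t}\mu(\mathbf x)\Pr\{Z_t=z\mid\mathbf x\}.$$

A *code* is a length function with $\sum_{\mathbf x}e^{-L(\mathbf x)}\le1$. Our lower bounds place no restriction on the memory of the encoder. For $\theta>0$, $\beta=1/(1+\theta)$ and $f\ge0$, write $f^\beta=(fe^{\theta L})^\beta(e^{-L})^{1-\beta}$. Hölder's inequality then gives
$$\sum_{\mathbf x}\omega(\mathbf x)f(\mathbf x)^\beta\le\Big[\sum_{\mathbf x}\omega(\mathbf x)f(\mathbf x)e^{\theta L(\mathbf x)}\Big]^\beta.\tag{2}$$
We often omit the argument $\mathbf x$ in such sums.

**Problem A (known sources).** Given $P_0$, $P_1$, $\theta>0$ and $E>0$, let
$$e_{\rm FA}=\min_{D(q\|P_1)\le E}D(q\|P_0),\qquad e_{\rm c}=\max_{D(q\|P_1)\le E}\,[\theta H(q)-D(q\|P_1)].$$
The requirements are
$$\sum(1-\omega)P_1\,\dot\le\,e^{-nE},\qquad\sum\omega P_0\,\dot\le\,\exp\{-ne_{\rm FA}\},\qquad\sum\omega P_1e^{\theta L}\,\dot\le\,\exp\{ne_{\rm c}\}.$$

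Given the first requirement, neither of the other exponents can be improved, with any amount of memory. This follows from Hoeffding's argument [2]. If $D(q\|P_1)<E$, then $\sum_{\mathcal T}\omega\ge|\mathcal T|/2$ for large $n$, along type classes whose types tend to $q$. By (1), the FA exponent is at most $D(q\|P_0)$. By (2), the cost exponent is at least $\theta H(q)-D(q\|P_1)$. Thus a solution of Problem A is as good as the rule of [1, Sect. 4] in all three exponents.

**Problem B (unknown $P_1$).** Given $P_0$, $\theta>0$, $E>0$ and $0<R<\ln K$, the constraints are
$$\sum\omega P_0\,\dot\le\,e^{-nE},\qquad\sup_P\sum\omega Pe^{\theta L}\,\dot\le\,e^{n\theta R}.\tag{3}$$
Up to vanishing terms, the rule of [1, Sect. 7] accepts when $D(\hat P_{\mathbf x}\|P_0)\ge E$ and $H(\hat P_{\mathbf x})\le R$. Its MD exponent is
$$e_{\rm u}(P_1)=\min\{D(q\|P_1):\ D(q\|P_0)\le E\ \text{ or }\ H(q)\ge R\}.$$
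In addition to (3), we require for every source $P_1$ that
$$\sum(1-\omega)P_1\,\dot\le\,\exp\{-ne_{\rm u}(P_1)\}.\tag{4}$$

**Problem C (training sequences).** The detector reads $\mathbf x_0\in\mathcal X^m$, then $\mathbf x_1\in\mathcal X^m$, and then $\mathbf x\in\mathcal X^n$, where $m=\lfloor\alpha n\rfloor$ and $\alpha>0$. Both $\omega$ and the code for $\mathbf x$ may depend on the training sequences, and sums extend over all triples. Given $\theta_i>0$ and $0<R_i<\ln K$, the constraints are
$$\sup_{P_0,P_1}\sum\omega\,P_0(\mathbf x_0)P_1(\mathbf x_1)P_i(\mathbf x)e^{\theta_iL}\,\dot\le\,e^{n\theta_iR_i},\qquad i=0,1.\tag{5}$$
Define the continuous concave functions
$$\Psi_i(q,q')=\theta_i[H(q)-R_i]-D(q\|p)-\alpha D(q'\|p),\qquad p=\frac{q+\alpha q'}{1+\alpha}.$$
Up to vanishing terms, the rule of [1, Sect. 7] accepts when $\Psi_i(\hat P_{\mathbf x},\hat P_{\mathbf x_i})\le0$ for $i=0,1$. Its MD exponent is $\min\{e_0,e_1\}$, where
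$$e_i=\min\{D(q\|P_1)+\alpha D(q'\|P_i):\ \Psi_i(q,q')\ge0\}.$$
In addition to (5), we require for all sources $P_0,P_1$ that
$$\sum(1-\omega)P_0(\mathbf x_0)P_1(\mathbf x_1)P_1(\mathbf x)\,\dot\le\,\exp\{-n\min\{e_0,e_1\}\}.\tag{6}$$

We say that *$r$ counters suffice* if, for every sequence $A_n\to\infty$, the requirements can be met by codes and deterministic detectors with at most $A_nn^r$ states for large $n$. We say that *$r$ counters are necessary* if there is $c>0$ such that every solution has at least $cn^r$ states for all large $n$.

## 3 Preliminaries: A Lower Bound on the Number of States

We first replace the detector by a geometric object. Let $\mathcal G\subseteq[-\Gamma,\Gamma]^M$ be a non-empty set of *moves*, where $\Gamma\ge2$. A *ladder* of length $N$ is a sequence of finite sets $Y_0=\{0\},Y_1,\dots,Y_N\subset\mathbb R^M$ in which, for every $k<N$, $y\in Y_k$ and $g\in\mathcal G$, there is a *successor* $y'\in Y_{k+1}$ with
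$$y'\ge y+g.$$
The *width* is $\max_k|Y_k|$. A *node* is a pair $(k,y)$ with $y\in Y_k$. A *path* is obtained by repeatedly choosing a move and passing to its successor.

**Lemma 1.** *Let $\mu_1,\dots,\mu_M$ be positive functions on $\mathcal X$, let $F=(F_{\mu_j})_j$, and let $F_*=\max_q\|F(q)\|_\infty$. For every $\epsilon\in(0,1]$ there are constants $B$ and $C_\epsilon$ with the following property. Every $S$-state detector on $n$ letters gives rise to a ladder of length $N=\lfloor n/B\rfloor$ and width at most $S$, with moves $F(q)-\epsilon\mathbf 1$ for all distributions $q$, such that:*

*(a) $y\le k(F_*+1)\mathbf 1$ for all $y\in Y_k$;*

*(b) for every $y\in Y_N$, some state $z$ satisfies $\ln\mu_j[n,z]\ge By_j-\epsilon n-\ln S-C_\epsilon$ for all $j$.*

The lemma is a probabilistic substitute for the labeling of states by intervals in [8], [9]. It is important that the block length $B$ does not depend on $S$.

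*Proof.* At time $kB$, group the reachable states into *cells* according to the integer label
$$u_j=\lfloor\ln(\mu_j[kB,z]/\mu_1[kB,z])\rfloor,\qquad j=1,\dots,M.$$
For a cell $\mathcal C$, let $a_j(\mathcal C)=\ln\sum_{z\in\mathcal C}\mu_j[kB,z]$, and let $\pi_{\mathcal C}$ be the distribution on $\mathcal C$ proportional to $\mu_1[kB,\cdot]$. Then $u_j\le a_j-a_1<u_j+1$, and therefore
$$\mu_j[kB,z]\ge e^{a_j(\mathcal C)-1}\pi_{\mathcal C}(z),\qquad z\in\mathcal C.\tag{7}$$
Choose $\lambda>0$ with $\lambda MF_*\le\epsilon/2$, and define the linear map $\Phi a=a+\lambda(\sum_ja_j)\mathbf 1$. Let $Y_k$ consist of the vectors $\Phi a(\mathcal C)/B$ for the cells at time $kB$.

Since $a_j\le kB\ln|\mu_j|\le kBF_*$, part (a) holds, and also $a_j\ge By_j-\epsilon n$. For (b), start from $\pi_{\mathcal C}$ at time $NB$ and feed in any fixed string of $n-NB$ letters. Some final state has probability at least $1/S$, and (7) gives the claim.

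It remains to find successors. Fix $\mathcal C$ and $q$, and let $\mathcal T$ be a type class of length $B$ whose type is nearest to $q$. Start from $\pi_{\mathcal C}$, feed in a uniformly drawn member of $\mathcal T$, and let $p(\mathcal C')$ be the probability of arriving in the cell $\mathcal C'$. Put
$$b_j=a_j(\mathcal C)-1+\ln\mu_j(\mathcal T),\qquad d(\mathcal C')=a(\mathcal C')-b.$$
Since $\mu_j$ is constant on $\mathcal T$, (7) gives $\min_jd_j(\mathcal C')\ge\ln p(\mathcal C')$.

Let $\Delta(\mathcal C')=\max_jd_j-\min_jd_j$ and $\lambda'=\lambda/(1+\lambda M)$. The label of $\mathcal C'$ is within $\Delta(\mathcal C')+1$ of $(b_j-b_1)_j$ in the maximum norm, and different cells have different labels. Hence
$$\sum_{\mathcal C'}e^{-\lambda'\Delta(\mathcal C')}\le C_0,$$
where $C_0$ depends only on $\lambda$ and $M$. Some cell therefore has $p(\mathcal C')\ge e^{-\lambda'\Delta(\mathcal C')}/C_0$. For that cell,
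$$\min_j(\Phi d)_j\ge(1+\lambda M)\min_jd_j+\lambda\Delta\ge-(1+\lambda M)\ln C_0.$$
Together with (1), this gives
$$\Phi a(\mathcal C')/B\ge\Phi a(\mathcal C)/B+\Phi F(q)-o(1)\mathbf 1$$
as $B\to\infty$, uniformly in $q$ and in the detector. Finally, $\Phi F(q)\ge F(q)-(\epsilon/2)\mathbf 1$, so a large enough $B$ completes the proof. ∎

Call $v\in\mathbb R^M$ *$r$-reachable* if, for every set $I$ of at most $r$ coordinates, some move $g$ has $g_j\ge v_j$ for all $j\in I$.

**Lemma 2.** *Given $M$, $r$, $\Gamma$ and $\gamma>0$, there is $\eta\in(0,1)$ with the following property. Let $v\in[-\Gamma,\Gamma]^M$ be $r$-reachable, let $(k,y)$ be a node, and let $1\le\ell\le N-k$. Let $\mathcal W$ be a set of at most $\eta\ell^{r+1}$ nodes. Then some path of $\ell$ steps from $(k,y)$ either visits a node outside $\mathcal W$ or ends at a point*
$$y'\ge y+\ell v-\gamma\ell\mathbf 1.$$

In words, where nodes are scarce one can travel with velocity $v$, even if no move, and no average of moves, dominates $v$.

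*Proof.* Draw $\xi$ uniformly from $[0,\gamma\ell/2]^M$. For each node $(t,\tilde y)$, put
$$d=\tilde y-y-(t-k)v+\xi,\qquad I=\{j:\ d_j\le\min_id_i+2\Gamma\}.$$
Call the node *tied* if $|I|>r$. In that event, some $r+1$ of the independent variables $d_j$ lie within $2\Gamma$ of one another. This has probability at most $2^M(8\Gamma/(\gamma\ell))^r$. For small enough $\eta$, we can therefore fix $\xi$ so that $\mathcal W$ contains at most $\gamma\ell/(4\Gamma)$ tied nodes.

At a node that is not tied, choose a move with $g_j\ge v_j$ on $I$. The coordinates of $d$ in $I$ do not decrease, and the others decrease by at most $2\Gamma$. Hence $\min_jd_j$ does not decrease. At a tied node choose any move, which lowers $\min_jd_j$ by at most $2\Gamma$.

Initially $d\ge0$. If the path stays in $\mathcal W$, it ends with $d\ge-(\gamma\ell/2)\mathbf 1$. Subtracting $\xi$ proves the claim. ∎

Now let $M=2r$, and denote the coordinates of $y$ by $y_i^+$ and $y_i^-$, $i=1,\dots,r$. For $u\in\mathbb R^r$, let $\langle u\rangle\in\mathbb R^{2r}$ have coordinates $\langle u\rangle_i^\pm=\pm u_i$. Define the *center* $\chi(y)\in\mathbb R^r$ and the *height* $h(y)$ by
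$$\chi_i(y)=\tfrac12(y_i^+-y_i^-),\qquad h(y)=\tfrac12\sum_i(y_i^++y_i^-).$$

**Lemma 3.** *There is $c_0=c_0(r,\Gamma)>0$ with the following property. Suppose that the $2r$ vectors $\langle\pm\mathbf e_i\rangle-\mathbf 1/(8r)$ are $r$-reachable, and let $T$ be a positive integer. Then every ladder of length at least $2T$ and width $S\le c_0T^r$ has a node $(k,y)$ with $k\le2T$ and $h(y)\ge T/8$.*

The idea of a potential attached to a reference point that the machine seldom occupies is due to Wang [8]. Here the neighborhood of that point must be sparse at all scales, so that Lemma 2 applies. We arrange this by the Vitali covering argument [11].

*Proof.* Take $\eta$ from Lemma 2 with $\gamma=1/(8r)$, and let $b=\lceil4r\Gamma\rceil$. Place each node $(t,y)$ with $t\le2T$ at the point $(t,\chi(y))\in\mathbb R^{r+1}$. Call $(k,\zeta)\in\mathbb Z^{r+1}$ *crowded* if, for some integer $\ell\ge1$, the closed cube of half-side $b\ell$ centered there contains more than $\eta\ell^{r+1}$ nodes.

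There are finitely many such cubes. Select disjoint ones greedily, in order of decreasing size. Each crowded point is within $2b\ell$ of the center of a selected cube of half-side $b\ell$. A selected cube thus accounts for at most $(5b\ell)^{r+1}$ crowded points, and so their total number is at most
$$(5b)^{r+1}(2T+1)S/\eta.$$
At least $(T/(8r))^r$ integer vectors satisfy $\|\zeta\|_\infty\le T/(8r)$. For small enough $c_0$, we can fix one of them so that $(k,\zeta)$ is crowded for at most $T/(16(r\Gamma+1))$ values of $k$.

Define the potential
$$G(y)=h(y)-\tfrac12\|\chi(y)-\zeta\|_1.$$
It is the sum over $i$ of $3/4$ times the smaller, and $1/4$ times the larger, of $y_i^+-\zeta_i$ and $y_i^-+\zeta_i$. Consequently, for real $a$ and vectors $d\ge0$,
$$G(y+a\mathbf 1+d)\ge G(y)+ra+\tfrac14\|d\|_1.\tag{8}$$

We construct a path in stages, starting from $(0,0)$, where $G\ge-T/16$. At the beginning of a stage, let the node be $(k,y)$ and put $\ell=\lfloor\|\chi(y)-\zeta\|_\infty\rfloor$. Stop if $k\ge T$ or $\ell\ge T$. Otherwise, there are two cases.

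If $(k,\zeta)$ is crowded, make one arbitrary move. By (8), $G$ decreases by at most $r\Gamma$.

If $(k,\zeta)$ is not crowded, the cube of half-side $b$ around it contains no node, since $\eta<1$. Hence $\ell\ge1$. Choose $i$ with $|\chi_i(y)-\zeta_i|\ge\ell$, and let $v=\langle\pm\mathbf e_i\rangle-\mathbf 1/(8r)$, with the sign pointing towards $\zeta_i$. Apply Lemma 2, taking for $\mathcal W$ the nodes in the cube of half-side $b\ell$. We claim that the endpoint $y'$ of the resulting path satisfies
$$G(y')\ge G(y)+\ell/4.$$

If the path stays in $\mathcal W$, then $y'\ge y+\ell\langle\pm\mathbf e_i\rangle-\ell\mathbf 1/(4r)$, and the gain is at least $\ell/2-\ell/4$. If it leaves $\mathcal W$, then at some moment its center has moved by more than $(b-2)\ell$. No coordinate falls by more than $\Gamma$ in a step, so at that moment some coordinate has risen by at least $(2b-4-\Gamma)\ell$. It follows that $d=y'-y+\Gamma\ell\mathbf 1$ is non-negative, with $\|d\|_1\ge(2b-4-\Gamma)\ell$. By (8), the gain is at least $(2b-4-\Gamma)\ell/4-r\Gamma\ell\ge\ell/4$. This proves the claim.

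The construction stops at a node $(k,y)$ with $k\le2T$. By the bound on the number of crowded times, $G(y)\ge k/4-T/8$ there. If $k\ge T$, then $h(y)\ge G(y)\ge T/8$. If $\ell\ge T$, then $h(y)\ge G(y)+T/2\ge T/8$. ∎

We now return to detectors. A *tangent pair* with slope $s>0$ consists of two functions
$$\mu=Qe^{\phi},\qquad\nu=Qe^{-s\phi},$$
where $Q$ is a positive distribution, $\mathbf E_Q\phi=0$ and $\phi\not\equiv0$. For such a pair, put
$$g^+(q)=F_\mu(q)=\mathbf E_q\phi-D(q\|Q),\qquad g^-(q)=\frac{F_\nu(q)}s=-\mathbf E_q\phi-\frac{D(q\|Q)}s.\tag{9}$$
For small $|t|$, the distribution $q_t=Q\cdot(1+t\phi/\mathbf E_Q\phi^2)$ satisfies
$$g^\pm(q_t)=\pm t-O(t^2).\tag{10}$$
Given $r$ tangent pairs $(\mu_i,\nu_i)$, let $g(q)\in\mathbb R^{2r}$ have coordinates $g_i^\pm(q)$.

**Lemma 4.** *Suppose that there are $u\in\mathbb R^r$ and $\rho>0$ such that, for each of the $2r$ vectors $w=u\pm\rho\mathbf e_i$ and each set $I$ of $r$ coordinates, some distribution $q$ satisfies*
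$$g_j(q)>\langle w\rangle_j-\frac\rho{8r}\qquad\text{for all }j\in I.\tag{11}$$
*Then there is $c>0$ such that, for all large $n$ and every detector with at most $cn^r$ states, there are an index $i$ and a state $z$ with*
$$\mu_i[n,z]\ge e^{cn}\qquad\text{and}\qquad\nu_i[n,z]\ge e^{cn}.$$

Whatever is decided in such a state, we have $\sum\omega\mu_i+\sum(1-\omega)\nu_i\ge e^{cn}$. This is how the lemma will be used.

*Proof.* The constants in $O(\cdot)$ below do not depend on the small parameters $\delta$ and $\epsilon$. Apply Lemma 1 to the $2r$ functions, and divide the coordinate of $\nu_i$ by the slope of the $i$-th pair. This gives a ladder $(Y_k)$ with moves $g(q)-O(\epsilon)\mathbf 1$. For small $\epsilon$, by (11), the ladder $(Y_k-k\langle u\rangle)/\rho$ satisfies the hypothesis of Lemma 3.

Let $T=\lfloor\delta N\rfloor$ with $\delta\le1/4$, and suppose that $S\le c_0T^r$. Since $h(\langle u\rangle)=0$, Lemma 3 provides $k\le2T$, $y\in Y_k$ and $i$ such that
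$$\tfrac12(y_i^++y_i^-)\ge\frac{\rho T}{8r}.$$
By Lemma 1(a), both $y_i^+$ and $y_i^-$ are at most $O(T)$. Their sum is positive, so $|\chi_i(y)|=O(T)$.

For the remaining $N-k$ steps, use the distribution $q_t$ of the $i$-th pair, with $t=-\chi_i(y)/(N-k)=O(\delta)$. By (10), we arrive at a point of $Y_N$ whose two coordinates of index $i$ are both at least
$$\frac{\rho T}{8r}-O(\delta^2+\epsilon)N.$$
Choose $\delta$ small, and then $\epsilon$ much smaller than $\delta$. This fixes $B$. Lemma 1(b) now gives a state $z$ at which $\ln\mu_i[n,z]$ and $\ln\nu_i[n,z]$ both exceed a fixed positive multiple of $n$. Since $T\sim\delta n/B$, the lemma holds for small enough $c$. ∎

## 4 Applying the Lemmas to Known Sources

**Theorem 1.** *One counter suffices for Problem A. Conversely, for every $\delta>0$, one counter is necessary for making both the FA and the MD probabilities $\dot\le\,e^{-n\delta}$. In particular, one counter is necessary for Problem A when $E<D(P_0\|P_1)$.*

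Thus, as far as exponents are concerned, the two linear tests of [1, Sect. 5] can be merged into one.

*Proof.* Let $B=B_n\to\infty$ slowly. Cut $\mathbf x$ into $N=\lfloor n/B\rfloor$ blocks and a remainder. Let $q_1,\dots,q_N$ be the types of the blocks, and let $\bar q$ be their average. The number of lists $(q_1,\dots,q_N)$ is at most $(B+1)^{KN}=e^{o(n)}$. Under a source $P$, a given list has probability at most
$$\exp\Big\{-B\sum_kD(q_k\|P)\Big\}.\tag{12}$$
Encode each block by its type and its index within the type class, and leave the remainder uncompressed. This standard code has
$$L(\mathbf x)\le B\sum_kH(q_k)+o(n)\le nH(\bar q)+o(n).\tag{13}$$

The detector keeps the letter counts of the current block and the sum $\sum_k\lfloor BD(q_k\|P_1)\rfloor$ over completed blocks. It accepts if the final sum is at most $nE$. It has $O(n(B+1)^K)$ states, which is at most $A_nn$ when $B$ grows slowly enough.

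The MD requirement follows from (12). The rounding errors total at most $N=o(n)$, so by convexity, acceptance implies
$$D(\bar q\|P_1)\le E+o(1).\tag{14}$$
Also by convexity, (12) is at most $\exp\{-NB\,D(\bar q\|P)\}$. Combining this with (13) and (14) gives the FA and cost requirements.

For the converse, apply Lemma 1 to $(P_0,P_1)$ with $\epsilon=\delta/4$. The vector $-\epsilon\mathbf 1$ is $1$-reachable, because $F_{P_j}(P_j)=0$. Apply Lemma 2 from $(0,0)$ with $r=1$, $\gamma=\epsilon$, $\ell=N$, and with $\mathcal W$ the set of all nodes. This is allowed if $S\le\eta N/2$, and it gives $y\in Y_N$ with $y\ge-2\epsilon N\mathbf 1$.

By Lemma 1(b), some final state has probability at least $\exp\{-3\epsilon n-O(\ln n)\}$ under both sources. The sum of the two error probabilities is at least this large, which is a contradiction. ∎

## 5 Universal Decision Rules

For Problem B, put $\mu_0=e^EP_0$ and $\mu_1\equiv e^{-R}$, and abbreviate $F_{\mu_j}$ by $F_j$. Then
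$$F_0(q)=E-D(q\|P_0),\qquad F_1(q)=H(q)-R.$$
A *corner* is a positive distribution $Q$ with $F_0(Q)=F_1(Q)=0$, that is, a point at which the boundaries of the two tests meet. At a corner, $\ln(Q/\mu_j)$ has zero mean under $Q$. It is not identically zero, since $|\mu_j|>1$. Write
$$\ln(Q/\mu_j)=\sigma_j\psi_j,\qquad\sigma_j>0,\qquad\mathbf E_Q\psi_j^2=1,\qquad\kappa=\mathbf E_Q\psi_0\psi_1,$$
and define
$$J(Q)=\frac{1+\kappa}3\,\mathbf E_Q[\psi_0^3-\psi_1^3]-\frac12\,\mathbf E_Q[(\psi_0+\psi_1)(\psi_0^2-\psi_1^2)].$$

**Theorem 2.**

*(a) Two counters suffice for Problem B. If (4) is required for only one given source, one counter suffices.*

*(b) Suppose that there is a corner with $J(Q)\ne0$. Then there are two sources $P,P'$ and a number $\theta_*<\infty$ such that, for all $\theta\ge\theta_*$, two counters are necessary, even if (4) is required only for $P_1\in\{P,P'\}$. If $L(\mathbf x)$ in (3) is replaced by $nH(\hat P_{\mathbf x})$, the same holds for all $\theta\ge1$.*

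*(c) Let $K\ge3$. Outside a set of Lebesgue measure zero, every triple $(P_0,E,R)$ that has a corner has one with $J(Q)\ne0$.*

*Example.* Let $K=3$, $P_0=(\frac49,\frac49,\frac19)$, $E=\ln\frac98$ and $R=\frac32\ln2$. Then $Q=(\frac12,\frac14,\frac14)$ is a corner, with $\psi_0=(0,-\sqrt2,\sqrt2)$ and $\psi_1=(1,-1,-1)$. Hence $\kappa=0$ and $J(Q)=1/2$.

The intuition behind part (b) is related to the phase transitions observed in [1]. The exponent $e_{\rm u}$ is the minimum of two branches, one for each test. For a source at which the branches are equal, both tests matter. Merging their scores then calls for a particular exchange rate, the ratio of two Lagrange multipliers. The next lemma shows that this rate is not the same for all such sources.

**Lemma 5.** *If there is a corner with $J(Q)\ne0$, then there are sources $P,P'$ such that the functions $\nu=\exp\{e_{\rm u}(P)\}P$ and $\nu'=\exp\{e_{\rm u}(P')\}P'$ have the following properties:*

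*(i) for $j=0,1$, both $(\mu_j,\nu)$ and $(\mu_j,\nu')$ are tangent pairs, with slopes $s_j$ and $s_j'$ respectively;*

*(ii) $s_0/s_1>s_0'/s_1'$;*

*(iii) $F_\nu$ and $F_{\nu'}$ are both positive at some distribution.*

*Proof.* Expectations are under $Q$, and $\Lambda(f)=\ln\mathbf Ee^f$. We have $|\kappa|<1$, because $\psi_0=\pm\psi_1$ implies $J(Q)=0$. For small $\tau>0$ and small real $\xi$, let
$$f=\psi_0+\psi_1+\xi(\psi_0-\psi_1),\qquad P=Qe^{\tau f-\Lambda(\tau f)}.$$
For $j=0,1$ and $s>0$, define
$$v=\frac{\tau f-s\sigma_j\psi_j}{1+s},\qquad Q_j=Qe^{v-\Lambda(v)},\qquad\varphi_j(s)=\Lambda(\tau f)-(1+s)\Lambda(v).$$
Substitution and differentiation give
$$Q_j\cdot(Q_j/\mu_j)^s=e^{\varphi_j(s)}P,\qquad\varphi_j'(s)=-F_j(Q_j).$$
Thus, at a critical point $s_j$ with critical value $\varepsilon$, the pair $(\mu_j,e^\varepsilon P)$ is tangent, with $\phi=\ln(\mu_j/Q_j)$. By (9),
$$D(q\|P)=\varepsilon+s_jF_j(q)+(1+s_j)D(q\|Q_j),$$
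and so $\min\{D(q\|P):F_j(q)\ge0\}=\varepsilon$. Property (i) therefore holds for $P$ whenever $\varphi_0$ and $\varphi_1$ have positive critical points with equal critical values.

Put $s=\tau t/\sigma_j$, and expand $\Lambda$ to third order. The function $\tau^{-2}\varphi_j$ is analytic in $(\tau,t,\xi)$ across $\tau=0$, and
$$\tau^{-2}\varphi_j=a_jt-\frac{t^2}2+\tau tV_j(t)+O(\tau^2),$$
where $a_j=\mathbf Ef\psi_j=1+\kappa+(-1)^j\xi(1-\kappa)$ and
$$V_j(t)=\frac{\mathbf E(f-t\psi_j)^2}{2\sigma_j}+\frac12\mathbf Ef^2\psi_j-\frac t2\mathbf Ef\psi_j^2+\frac{t^2}6\mathbf E\psi_j^3.$$
By the implicit function theorem, there is a critical point $t_j$, analytic in $(\tau,\xi)$. Denote the corresponding value of $\tau^{-2}\varphi_j$ by $\varepsilon_j$. Then
$$t_j=a_j+\tau[V_j(a_j)+a_jV_j'(a_j)]+O(\tau^2),\qquad\sqrt{2\varepsilon_j}=a_j+\tau V_j(a_j)+O(\tau^2).$$
In particular, $t_j$ and $\varepsilon_j$ are positive. The first term of $V_j$ has zero derivative at $a_j$, so
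$$\frac{t_j}{\sqrt{2\varepsilon_j}}=1+\tau\Big[\frac{a_j}3\mathbf E\psi_j^3-\frac12\mathbf Ef\psi_j^2\Big]+O(\tau^2).\tag{15}$$

At $\tau=0$ we have $\varepsilon_0-\varepsilon_1=2\xi(1-\kappa^2)$. The implicit function theorem therefore provides an analytic $\xi(\tau)=O(\tau)$ along which $\varepsilon_0=\varepsilon_1$. Along this curve, (15) yields
$$\frac{s_0}{s_1}=\frac{\sigma_1t_0}{\sigma_0t_1}=\frac{\sigma_1}{\sigma_0}\big[1+\tau J(Q)+O(\tau^2)\big].$$
This analytic function is strictly monotonic for small $\tau$.

Let $P$ and $P'$ correspond to two distinct small positive values of $\tau$. Since $F_\nu(P)=e_{\rm u}(P)>0$, we also have $F_{\nu'}(P)>0$ when the two values are close enough. This gives (iii). Interchanging $P$ and $P'$ if necessary gives (ii). ∎

*Proof of Theorem 2.* (a) Use the blocks and the code of Section 4, and accept if
$$\sum_k\lfloor BD(q_k\|P_0)\rfloor\ge nE\qquad\text{and}\qquad\sum_k\lfloor BH(q_k)\rfloor\le nR.$$
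This takes $O(n^2(B+1)^K)$ states, one counter for each test. The constraints (3) follow from (12) and (13). By convexity, rejection implies $D(\bar q\|P_0)\le E+o(1)$ or $H(\bar q)\ge R-o(1)$. Hence $D(\bar q\|P_1)\ge e_{\rm u}(P_1)-o(1)$, and (12) gives (4).

For a single source with $e_{\rm u}(P_1)>0$, use the detector of Theorem 1 with threshold $ne_{\rm u}(P_1)$. The functions $F_0$ and $F_1$ are non-positive on $\{q:D(q\|P_1)\le e_{\rm u}(P_1)\}$, so (3) follows from (12)–(14). If $e_{\rm u}(P_1)=0$, always reject.

(b) Take $P$ and $P'$ from Lemma 5. We verify the hypothesis of Lemma 4, with $r=2$, for the pairs $(\mu_0,\nu)$ and $(\mu_1,\nu')$. By (ii), the open cone
$$\mathcal K=\{(w_1,w_2):\ s_1w_2<s_0w_1,\ \ s_0'w_1<s_1'w_2\}$$
is non-empty. The vector inequality $g(q)\ge\langle w\rangle$ consists of
$$F_0(q)\ge w_1,\qquad F_\nu(q)\ge-s_0w_1,\qquad F_1(q)\ge w_2,\qquad F_{\nu'}(q)\ge-s_1'w_2.$$
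We claim that for small $w\in\mathcal K$, any two of these can be met up to $O(\|w\|^2)$. There are six cases.

- For $(F_0,F_\nu)$ and for $(F_1,F_{\nu'})$, use (10).
- For $(F_1,F_\nu)$, apply (10) to the pair $(\mu_1,\nu)$ with $t=w_2$, and note that $-s_1w_2>-s_0w_1$.
- For $(F_0,F_{\nu'})$, apply (10) to the pair $(\mu_0,\nu')$ with $t=w_1$, and note that $-s_0'w_1>-s_1'w_2$.
- For $(F_\nu,F_{\nu'})$, use (iii).
- For $(F_0,F_1)$, take $q=Q\cdot(1-t(\psi_0+\psi_1))$ with a fixed small $t>0$. Then $F_j(q)=t\sigma_j(1+\kappa)-O(t^2)>0$ for both $j$.

Choose a closed ball in $\mathcal K$ with center $u$ and radius $\rho$, and scale it towards the origin. The errors are $O(\rho^2)$, so (11) holds once $\rho$ is small enough.

The FA constraint and (4) state that
$$\sum\omega\mu_0\,\dot\le\,1,\qquad\sum(1-\omega)\nu\,\dot\le\,1,\qquad\sum(1-\omega)\nu'\,\dot\le\,1.\tag{16}$$

Suppose first that $L$ is replaced by $nH(\hat P_{\mathbf x})$ and that $\theta\ge1$. On a type class $\mathcal T$ of type $q$, letting the source in (3) tend to $q$ gives
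$$\sum_{\mathcal T}\omega\le\exp\{n[H(q)-\theta(H(q)-R)]+o(n)\},$$
uniformly in $q$. This is at most $e^{nR+o(n)}$ if $H(q)\ge R$, and otherwise $|\mathcal T|\le e^{nR}$. Hence $\sum\omega\mu_1\,\dot\le\,1$. Together with (16) and Lemma 4, this forces more than $cn^2$ states for all large $n$.

Now let the code be arbitrary. Write the pair $(\mu_1,\nu')$ as $(\tilde Qe^\phi,\tilde Qe^{-s_1'\phi})$, and put
$$\tilde\mu=\tilde Qe^{(1-\beta)\phi}=e^{-\beta\theta R}\tilde Q^{\beta},\qquad\beta=\frac1{1+\theta}.$$
By (2) and (3), $\sum\omega\tilde\mu\,\dot\le\,1$. The pair $(\tilde\mu,\nu')$ is tangent, with slope $s_1'/(1-\beta)$. As $\theta\to\infty$, its functions $g^\pm$ converge to those of $(\mu_1,\nu')$. Condition (11) consists of finitely many strict inequalities, so it remains valid for $(\mu_0,\nu)$ and $(\tilde\mu,\nu')$ for all $\theta$ beyond some $\theta_*$. Lemma 4 and (16) again force more than $cn^2$ states.

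(c) Regard $J$ as a function of the pair $(Q,P_0)$ of positive distributions, with $E=D(Q\|P_0)$ and $R=H(Q)$. It is real analytic on the set where $Q$ is neither uniform nor equal to $P_0$. This set is connected, since the excluded sets have codimension $K-1\ge2$.

The function does not vanish identically. Let $Q(1)=1/2$, let $Q$ be constant on the other letters, and let $P_0$ be proportional to $Q\cdot(1,2,\frac12,1,\dots,1)$. Then $\psi_1=(1,-1,\dots,-1)$ and $\psi_0=\sqrt{K-1}\,(0,-1,1,0,\dots,0)$, so $J=1/2$. The zero set $\mathcal Z$ of $J$ therefore has measure zero.

Consider the smooth map $(Q,P_0)\mapsto(P_0,D(Q\|P_0),H(Q))$. Its critical values form a null set, by Sard's theorem. Its regular points are covered by countably many charts, in each of which it is a coordinate projection of a box. By Fubini's theorem, the values whose entire slice in such a box lies in $\mathcal Z$ form a null set. Hence, for almost every value, the fiber is either empty or contains a point outside $\mathcal Z$. ∎

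## 6 Universal Decision Rules with Training Sequences

So far, the number of counters has not grown with the alphabet. This changes when training sequences are used.

**Theorem 3.** *For Problem C, $K-1$ counters suffice. If $R_0<R_1$, then $K-1$ counters are necessary, for all $\theta_0,\theta_1,\alpha>0$.*

In other words, up to a constant factor, the detector needs as many states as there are types.

*Proof.* For the direct part, count the type of each of the three sequences exactly. At the end of each training sequence, keep only a nearest type with denominator $B$, where $B\to\infty$ slowly. Accept if $\Psi_i\le0$ for $i=0,1$ at the stored types. This takes $O(n^{K-1}(B+1)^{2K})$ states.

By uniform continuity, acceptance implies that both $\Psi_i\le o(1)$ at the true types, and rejection implies that some $\Psi_i\ge-o(1)$. The latter gives (6), by (1). The former gives (5) with the code (13), because $p$ minimizes $D(q\|P)+\alpha D(q'\|P)$ over $P$.

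For the converse, we construct $r=K-1$ tangent pairs with a common distribution $Q'$. Take a positive $Q^\circ$ with $H(Q^\circ)=R_0$. It is not uniform, so there are linearly independent zero-sum vectors $d_1,\dots,d_r$ along which $H$ has negative derivative at $Q^\circ$.

Let $Q'\to Q^\circ$ with $H(Q')>R_0$. The function
$$\Psi_0(Q'+td_i,Q')=\theta_0[H(Q'+td_i)-R_0]-O(t^2)$$
is positive at $t=0$, and is eventually negative at any fixed small $t>0$. It thus has a root $t_i>0$ that tends to zero. Put
$$Q_i=Q'+t_id_i,\qquad p_i=\frac{Q_i+\alpha Q'}{1+\alpha}.$$
Then $(1+\alpha)t_i^{-1}\ln(p_i/Q')\to d_i/Q^\circ$. These limits are linearly independent and have zero mean under $Q^\circ$. We can therefore fix $Q'$ so that the functions $\ln(p_i/Q')$ are linearly independent modulo constants, and $H(Q_i)<R_1$ for all $i$.

Let $\beta=1/(1+\theta_0)$, and define
$$\phi_i'=\beta\ln\frac{p_i}{Q'}+\beta D(Q'\|p_i),\qquad\phi_i=\beta\ln p_i-\ln Q_i-\beta[\theta_0H(Q_i)-D(Q_i\|p_i)].$$
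These functions have zero mean under $Q'$ and $Q_i$, respectively. For a small $s>0$, put
$$\mu_i'=Q'e^{\phi_i'},\qquad\nu_i'=Q'e^{-s\phi_i'},\qquad\mu_i=Q_ie^{\phi_i},\qquad\nu_i=Q_ie^{-s\phi_i},$$
and consider the sources $P_0^i=\nu_i'/|\nu_i'|$ and $P_1^i=\nu_i/|\nu_i|$.

We first translate the cost constraint. Since $\Psi_0(Q_i,Q')=0$,
$$\mu_i'(\mathbf x_0)\mu_i(\mathbf x)=e^{-n\beta\theta_0R_0+O(1)}\big[p_i(\mathbf x_0)p_i(\mathbf x)e^{\theta_0L}\big]^\beta\big[Q'(\mathbf x_0)e^{-L}\big]^{1-\beta}.$$
Apply Hölder's inequality, Kraft's inequality, and the first constraint in (5) for the sources $(p_i,P_1^i)$. This gives
$$\sum\omega\,\mu_i'(\mathbf x_0)P_1^i(\mathbf x_1)\mu_i(\mathbf x)\,\dot\le\,1.\tag{17}$$

Next we translate the MD requirement. Modulo constants, the gradient of $\Psi_0$ at $(Q_i,Q')$ is $(1+\theta_0)(\phi_i,\alpha\phi_i')$. By concavity, $\Psi_0(q,q')\ge0$ implies $\mathbf E_q\phi_i+\alpha\mathbf E_{q'}\phi_i'\ge0$. Moreover,
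$$D(q\|P_1^i)=D(q\|Q_i)+s\mathbf E_q\phi_i+\ln|\nu_i|,$$
and similarly for $D(q'\|P_0^i)$. For the sources $(P_0^i,P_1^i)$, we therefore have
$$e_0=\ln|\nu_i|+\alpha\ln|\nu_i'|,$$
with the minimum attained at $(Q_i,Q')$. This tends to zero with $s$. On the other hand, $e_1\ge\min\{D(q\|P_1^i):H(q)\ge R_1\}$ stays bounded away from zero, because $P_1^i\to Q_i$ and $H(Q_i)<R_1$. Fix $s$ so that $e_0\le e_1$ for all $i$. Then (6) becomes
$$\sum(1-\omega)\,\nu_i'(\mathbf x_0)P_1^i(\mathbf x_1)\nu_i(\mathbf x)\,\dot\le\,1.\tag{18}$$

The tangent pairs $(\mu_i',\nu_i')$ satisfy (11) with $u=0$ and small $\rho$. Indeed, the $\phi_i'$ are linearly independent and have zero mean under $Q'$. Hence for every small $w$ there is a single $q$ with $\mathbf E_q\phi_i'=w_i$ for all $i$ and $D(q\|Q')=O(\|w\|^2)$, and (9) applies.

Apply Lemma 4 to the first $m$ steps of the detector. If it has at most $cm^{K-1}$ states, there are $i$ and $z$ such that $\mu_i'[m,z]$ and $\nu_i'[m,z]$ are both at least $e^{cm}$.

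Let $\mathcal T$ be a type class of length $n$ whose type is nearest to $Q_i$. By (1), both $\mu_i(\mathcal T)$ and $\nu_i(\mathcal T)$ are at least $e^{-o(n)}$. Let $\pi$ be the probability of acceptance when the detector continues from $z$, with $\mathbf x_1$ drawn from $P_1^i$ and $\mathbf x$ drawn uniformly from $\mathcal T$. The left-hand sides of (17) and (18) are then at least $\pi e^{cm-o(n)}$ and $(1-\pi)e^{cm-o(n)}$, respectively. For large $n$, this is a contradiction. ∎

## 7 Conclusion

Under the conditions of Theorems 1–3, the exponents of [1] require one counter for known sources, two counters when the desired source is unknown, and $K-1$ counters when the sources are learned from training sequences. In each case, the proofs show that a detector below the lower bound misses at least one required exponent by a fixed positive amount.

Several cases remain open. In Problem B, we have not determined whether the second counter is needed for small $\theta$, or for parameters that have no corner with $J(Q)\ne0$. The threshold $\theta_*$ is obtained by continuity and is not explicit. In Problem C, the converse does not cover $R_0\ge R_1$, or training data that are interleaved with the observations. Finally, the upper and lower bounds differ by the arbitrarily slowly growing factor $A_n$, and we do not know when it can be replaced by a constant.
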